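# The 1-Norm Error Bound in Adaptive Safety Filters Is Harder to Approximate Than the Euclidean One, Unless ETH Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive control barrier certificates tighten the input constraint by the largest distance between the parameter estimate and a polytope of unfalsified parameters. Measuring this distance in the 1-norm has been proposed as a tractable alternative to the Euclidean norm. This work shows that, for polynomial-time approximation, the order of difficulty is the reverse. With $q$ parameters and $m$ inequalities, a standard semidefinite relaxation approximates the Euclidean bound within $O((q\log m)^{1/4})$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm approximates the 1-norm bound within $q^{\kappa}$ for any $\kappa<5/18$, even when $m\le 3q$. Under the same hypothesis, this exponent also bounds from below the worst-case conservatism of every safe polynomial-time controller for an explicit plant with a 1-norm constraint. Where the 1-norm serves only to bound the Euclidean error, fewer than $4q$ linear programs give a safe substitute that is never more conservative.

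## 1 Introduction

Control Barrier Functions (CBFs) turn a state constraint into a condition on the current input, which a safety filter then enforces [1], [2]. When the model contains unknown parameters, this condition must leave room for the estimation error [17], [22]. Liu, Alan, Shi, and De Schutter [16] developed such a filter for discrete-time systems. It maintains a polytope of unfalsified parameters by set-membership identification [19], and it uses the largest $p$-norm distance from the estimate to this polytope, with $p\in\{1,2\}$. For real-time use, [16, Section 3.3] suggests $p=1$, on the ground that this distance can be obtained from a linear program.

Both distances are maxima of convex functions, and both are NP-hard to compute exactly [6], [18]. Constant-factor approximation is also intractable (see [7] and the account in [14]). A safety filter only needs an upper bound, however, and semidefinite relaxations have been used to obtain such bounds [21]. The relevant question is how loose a polynomial-time bound must be, and whether the choice of norm matters.

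The existing evidence does not count against the 1-norm. With the dimension $q$ as the parameter, the problem is fixed-parameter tractable for $p=1$ and W[1]-hard for $p=2$ [14]. For convex bodies given by an oracle, the best randomized polynomial-time factor is $\Theta(\sqrt{q/\log q})$ in both norms [8], [13]. Oracle lower bounds do not apply to an estimator, which knows its inequalities. Recent hardness results for explicit inputs concern related problems, namely sparse vectors in subspaces [5] and subspace distortion [4].

This paper separates the two norms. Its contributions are as follows:

- Under ETH, the 1-norm error bound cannot be approximated in polynomial time within $q^\kappa$ for any $\kappa<5/18$. Since the exponent $1/4$ is achievable for the Euclidean bound, up to a logarithmic factor, the 1-norm is harder by a polynomial factor.
- The lower bound is extended from one certificate to all safe polynomial-time controllers for a plant with a 1-norm constraint. The plant depends only on $q$.
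- Two polynomial-time quantities are shown to lie between the Euclidean and the 1-norm bounds. Either can replace the 1-norm bound in the filter of [16] without losing safety or feasibility.

The first item is the main result. The Euclidean estimate concerns a standard relaxation and is included, with a proof, as the benchmark for the separation. All lower bounds are worst-case and asymptotic in $q$, and they do not affect the safety theorem of [16].

Section 2 gives preliminaries, and Section 3 states the results on error bounds. Section 4 constructs the hard polytopes, Section 5 treats the control example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

This section recalls where the error bound enters the filter and fixes the model of computation.

### 2.1 Notation

The $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. We write $[n]=\{1,\dots,n\}$ and $v_{<i}=(v_1,\dots,v_{i-1})$. The symbol $\mathbb E_v$ denotes the uniform average over the finite range of $v$. A measure is a nonnegative function on a finite set, and its mass is the sum of its values. The Sylvester matrix of order $Q$, for $Q$ a power of two, has entries $\pm1$ and satisfies $W^\top W=QI$.

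### 2.2 System description

As in [16], consider

$$
x_{t+1}=f(x_t,u_t;\theta^*)+w_t,\qquad f(x,u;\theta)=f_{\rm d}(x)-\phi(x)^\top\theta+g(x)u. \tag{1}
$$

The input lies in $\mathcal U$. The disturbance lies in a known polytope $\mathcal W$, and $\overline w=\max_{w\in\mathcal W}\|w\|$. The constant parameter $\theta^*$ lies in a known polytope $\Theta\subset\mathbb R^q$.

Intersecting $\Theta$ with the inequalities implied by the measured transitions gives a polytope $\Theta_t\ni\theta^*$. For an estimate $\hat\theta_t$, the error bound is

$$
\varepsilon_t(p)=\max_{\theta\in\Theta_t}\|\theta-\hat\theta_t\|_p. \tag{2}
$$

### 2.3 Robust adaptive safe control

Let $B(x,\theta)$ have Lipschitz constants $L_x$ and $L_\theta$. Let $\gamma>0$, let $\alpha$ be an extended class-$\mathcal K$ function with $\alpha(r)<r$ for $r>0$, and put $\delta_t=\|\hat\theta_{t+1}-\hat\theta_t\|$. For $\varepsilon\ge0$, denote by $\mathcal U_t(x;\varepsilon)$ the set of $u\in\mathcal U$ such that

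$$
\begin{aligned}
&B(f(x,u;\hat\theta_t),\hat\theta_t)-B(x,\hat\theta_t)-L_x\overline w-\Big(L_x\|\phi(x)\|+\frac{\delta_t}{\gamma}\Big)\varepsilon\\
&\qquad-L_\theta\delta_t-\frac{\delta_t^2}{2\gamma}\ \ge\ -\alpha\Big(B(x,\hat\theta_t)-\frac{\varepsilon^2}{2\gamma}\Big).
\end{aligned} \tag{3}
$$

This set shrinks as $\varepsilon$ grows.

Suppose that $B$ satisfies the certificate of [16, Definition 4] for the index $p$ and the estimator in use, and that $B(x_0,\hat\theta_0)\ge\|\hat\theta_0-\theta^*\|^2/(2\gamma)$. Then [16, Theorem 2] states that $\mathcal U_t(x;\varepsilon_t(p))$ is nonempty, and that inputs chosen from it keep $B(x_t,\hat\theta_t)\ge0$. The certificate for $p=1$ implies the one for $p=2$.

### 2.4 Computational model

Data are rational, algorithms are deterministic, and running time is measured in the bit length of the input. The lower bounds use the following hypothesis [12].

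**Assumption 1 (ETH).** There is $c>0$ such that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{cn})$.

## 3 Approximability of the error bounds

This section states the lower bound and then gives tractable substitutes for use in (3).

### 3.1 Problem formulation

We drop the time index. An instance consists of an estimate $\hat\theta$ and a nonempty bounded set

$$
\mathcal P=\{\theta\in\mathbb R^q\mid c_i^\top\theta\le h_i,\ i\in[m]\}.
$$

The number $\varepsilon(p)$ is given by (2) with $\mathcal P$ in place of $\Theta_t$.

**Definition 1 (Approximation factor).** An algorithm approximates $\varepsilon(p)$ within $C$ if it always returns a number in $[\varepsilon(p),C\varepsilon(p)]$.

### 3.2 Lower bound for the 1-norm

**Theorem 1 (Gap construction).** *There is an algorithm that, given a 3-CNF formula $\Psi$ with $n$ variables, runs in time $2^{o(n)}$ and returns an integer $N$ and a polytope $\mathcal P\subseteq[-1,1]^q$. The polytope contains the origin and is described by at most $3q$ inequalities. As $n\to\infty$, one has $N\to\infty$, $q=N^{1+o(1)}$, and*

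$$
\max_{\theta\in\mathcal P}\|\theta\|_1\
\begin{cases}
\ \ge N&\text{if }\Psi\text{ is satisfiable},\\
\ \le N^{13/18+o(1)}&\text{otherwise}.
\end{cases}
$$

*The $o(\cdot)$ terms are uniform in $\Psi$.*

The construction is given in Section 4, and the proof is completed in Appendix B.

**Corollary 1 (Inapproximability).** *Under Assumption 1, for every $\kappa<5/18$, no polynomial-time algorithm approximates $\varepsilon(1)$ within $q^\kappa$. This holds even if $m\le3q$ and the algorithm may choose $\hat\theta\in\mathcal P$ itself. The same holds for the 1-norm diameter of $\mathcal P$.*

**Proof.** Take $\mathcal P$ from Theorem 1 and let $A=\max_{\theta\in\mathcal P}\|\theta\|_1$. Since $0\in\mathcal P$, the diameter lies in $[A/2,2A]$, and so does $\varepsilon(1)$ for every $\hat\theta\in\mathcal P$. An approximation within $q^\kappa$ is thus at least $N/2$ if $\Psi$ is satisfiable. Otherwise it is at most $N^{\kappa+13/18+o(1)}$, which is below $N/2$ for large $n$. This decides satisfiability in time $2^{o(n)}$. ∎

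**Remark 1.** The diameter is the quantity that enters the offline certificate of [16], so the offline and online computations are both affected. For small $q$, as in the examples of [16], $\varepsilon(1)$ is easily obtained from $2^q$ linear programs.

### 3.3 Practical implementation

Translate $\mathcal P$ so that $\hat\theta=0$. Let $Q<2q$ be the least power of two with $Q\ge q$. Let $g_1,\dots,g_Q\in\{\pm1\}^q$ be the rows of the first $q$ columns of the Sylvester matrix. Following the device of probing a body along a fixed set of directions [8], define

$$
\chi=\max_{j\in[Q]}\ \max_{\theta\in\mathcal P}|g_j^\top\theta|.
$$

This takes $2Q<4q$ linear programs. A tighter bound comes from the semidefinite relaxation with pairwise products of constraints [3]:

$$
\begin{aligned}
\sigma^2=\max_{\bar\theta,\,Y}\ &\operatorname{tr}Y\\
\text{s.t. }\ &Y\succeq\bar\theta\bar\theta^\top,\qquad c_i^\top\bar\theta\le h_i,\\
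&h_ih_j-h_ic_j^\top\bar\theta-h_jc_i^\top\bar\theta+c_i^\top Yc_j\ge0,\qquad i,j\in[m].
\end{aligned} \tag{4}
$$

**Proposition 1 (Tractable bounds).** *For every instance,*

$$
\varepsilon(2)\le\sigma\le\chi\le\varepsilon(1)\le\sqrt q\,\chi,
\qquad
\sigma\le2\big(q(1+\ln m)\big)^{1/4}\varepsilon(2).
$$

*The number $\sigma$ can be computed in polynomial time to any prescribed additive tolerance.*

The proof is in Appendix C. For $\varepsilon\in\{\sigma_t,\chi_t\}$, monotonicity of (3) gives

$$
\mathcal U_t(x;\varepsilon_t(1))\subseteq\mathcal U_t(x;\varepsilon)\subseteq\mathcal U_t(x;\varepsilon_t(2)).
$$

Under the hypotheses of Section 2.3 with $p=1$, the left set is nonempty and the right set contains only safe inputs. Both substitutes therefore retain the guarantees of [16], and they admit every input that the 1-norm condition admits.

**Remark 2.** Under Assumption 1, the best polynomial-time exponent lies in $[5/18,1/2]$ for $p=1$, whereas it is at most $1/4$ for $p=2$. In particular, Corollary 1 cannot be obtained by embedding hard Euclidean instances into the 1-norm.

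## 4 Construction of hard parameter sets

The polytope describes distributions of answers to queries about an assignment. A satisfying assignment answers every query deterministically. If there is no satisfying assignment, linear constraints force the answers to spread out, and a Sylvester matrix converts this spreading into a small 1-norm.

Several ingredients are classical. We use locally consistent distributions [20], the halving algorithm [15], the hashing of a block source with a single seed (cf. [9]), and a counting argument of Kakeya type [10]. As in [5], the gap comes from codes and products, without the PCP theorem.

### 4.1 Parameters and encoding

Adding unused variables increases $n$ by at most a constant factor and allows us to assume $n=D^{400}$ for a large integer $D$. Asymptotic notation refers to $D\to\infty$. Let $\mathbb F$ be the field with $F=2^D$ elements, and set

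$$
(d_1,\dots,d_5)=(D^{123},D^{59},D^{27},D^{11},D^{3}),\qquad \ell_j=n/d_j,
$$

$$
R=D^{124},\qquad M=F^R,\qquad \Lambda=n/D^3.
$$

Note that $d_{j-1}=D^5d_j^2$ for $j\ge2$. Fix distinct $e_1,\dots,e_R\in\mathbb F$.

At *scale* $j$, split the variables into $\ell_j$ consecutive groups of size $d_j$. For $a\in\mathbb F^n$, the entries in group $l$ are the coefficients of a polynomial $a_{j,l}$ of degree less than $d_j$. Define the *rows*

$$
\rho_{i,j}(a)=\big(a_{j,l}(e_i)\big)_{l\in[\ell_j]}\in\mathbb F^{\ell_j},\qquad i\in[R].
$$

By interpolation, arbitrary values for any $d_j$ rows of scale $j$ correspond to exactly one $a$. This correspondence holds group by group.

For a row $\rho$ and $v\in\mathbb F$, write $\rho\langle v\rangle=\sum_l\rho[l]v^{l-1}$. Fix $s\in\{1,5\}$ and put $\rho_i=(\rho_{i,1},\dots,\rho_{i,s})$. A *query* is a vector $v\in\mathbb F^R$. Its *answer* is $y=(y_1,\dots,y_R)$, where

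$$
y_i=\rho_i\langle v_i\rangle:=\big(\rho_{i,1}\langle v_i\rangle,\dots,\rho_{i,s}\langle v_i\rangle\big)\in\mathbb F^s. \tag{5}
$$

There are $M$ queries and $M^s$ possible answers.

### 4.2 Cones of local distributions

For each $J\subseteq[n]$ with $|J|\le\Lambda$, each $i\in[R]$, and each $v_{<i}\in\mathbb F^{i-1}$, introduce an unknown measure $\pi_{J,i,v_{<i}}$ on the triples

$$
(a_J,\ y_{<i},\ \rho_i)\in\{0,1\}^J\times(\mathbb F^s)^{i-1}\times\prod_{j\le s}\mathbb F^{\ell_j}.
$$

The cone $\mathcal C_s$ consists of the families $\pi$ that satisfy the following homogeneous linear equations.

- **(C1)** A triple has measure zero if $a_J$ violates a clause whose variables lie in $J$. It also has measure zero if $\rho_{i,j}[l]\ne a_{j,l}(e_i)$ for some group $l$ of a scale $j\le s$ that is contained in $J$.
- **(C2)** For $J'\subset J$, the measure $\pi_{J',i,v_{<i}}$ is the marginal of $\pi_{J,i,v_{<i}}$.
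- **(C3)** The marginal of $\rho_i$ does not depend on $v_{<i}$.
- **(C4)** For $i<R$ and every $v_i$, the marginal of $(a_J,y_{\le i})$ under $\pi_{J,i+1,v_{\le i}}$ is the image of $\pi_{J,i,v_{<i}}$ under (5).

By (C2) and (C4), all these measures have the same mass, denoted by $|\pi|$. Applying (5) to $\pi_{\emptyset,R,v_{<R}}$ gives a measure $\mu^\pi(\cdot\mid v)$ on answers. It has mass $|\pi|$ and is linear in $\pi$.

**Lemma 1 (Spreading).** *Let $s\in\{1,5\}$ and $r=1+1/s$.*

*(a) The description of $\mathcal C_s$ has size $2^{O(n/D^2)}$ and can be written in that time.*

*(b) If $\Psi$ is satisfiable, some $\pi\in\mathcal C_s$ makes every $\mu^\pi(\cdot\mid v)$ a unit point mass.*

*(c) If $\Psi$ is unsatisfiable, every $\pi\in\mathcal C_s$ satisfies*

$$
\Big(\mathbb E_v\sum_y\mu^\pi(y\mid v)^r\Big)^{1/r}\le\beta_s|\pi|,\qquad \beta_s=M^{-1/r+o(1)},
$$

*where $\beta_s$ depends only on $D$ and $s$.*

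The proof is in Appendix A.

### 4.3 Two-phase composition

Identify the set $\mathbb F^R$ with the field $\mathbb K$ of size $M$. Queries are then elements of $\mathbb K$, and answers are elements of $\mathbb K^s$. Set

$$
k=n/D^{126},\qquad N=M^{18k}=2^{18n/D}.
$$

We build a layered network with $8k$ rounds. Its nodes are labeled by tuples over $\mathbb K$, and the root has the empty label.

Each nonfinal node $S$ carries its own unknown $\pi_S$ in one of the two cones. For every pair $(v,y)$, it sends the amount $\mu^{\pi_S}(y\mid v)$ to the successor specified below. The *weight* of a nonroot node is the total amount that it receives. We require $|\pi_S|\le1$ at the root. At all other nonfinal nodes, $|\pi_S|$ must equal the weight of $S$.

**Phase 1** has $3k$ rounds and uses $\mathcal C_5$. The successor is obtained by appending $(v,y)$ to the label. At the end of this phase, a label consists of queries $v^0\in\mathbb K^{3k}$ and answers $z\in\mathbb K^{15k}$. Denote its weight by $\lambda_{v^0}(z)$. Read $z$ as $5k$ polynomials $z_1,\dots,z_{5k}$ over $\mathbb K$, each of degree at most two.

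**Phase 2** has $5k$ rounds and uses $\mathcal C_1$. In round $i$, the successor for $(v_i,y_i)$ is obtained by overwriting the three coefficients of $z_i$:

$$
z_i\ \longmapsto\ \big(v_i,\ b_i,\ y_i\big),\qquad b_i=z_i(v_i). \tag{6}
$$

The number of nodes per layer thus stays equal to $N$. Denote the final weights by $\lambda_{v^0,v}(b,y)$, where $v,b,y\in\mathbb K^{5k}$.

Let $W$ be the Sylvester matrix of order $M^{10k}$, and let $N'$ be the total number of scalar unknowns in the $\pi_S$. The hard polytope is

$$
\mathcal P=\Big\{\Big(\big(W\lambda_{v^0,v}\big)_{v^0,v},\ \tfrac1{N'}(\pi_S)_S\Big)\ \Big|\ (\pi_S)_S\text{ is feasible}\Big\}\subset\mathbb R^{q},\qquad q=N+N'. \tag{7}
$$

All unknowns are retained as coordinates, so (7) involves no projection.

Overwriting merges nodes, which could concentrate the weights again. The next lemma bounds this effect. It allows the same query to be used both for evaluating $z$ and for producing the new answers.

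**Lemma 2 (Overwriting).** *Let $\mathcal Z$ be the set of $K$-tuples of polynomials of degree at most two over $\mathbb K$, and write $z(v)=(z_i(v_i))_{i\le K}$ for $v\in\mathbb K^K$. Let $\lambda$ be a measure on $\mathcal Z$. Let $\Gamma_{z,v}$ be Euclidean vectors with $\mathbb E_v\|\Gamma_{z,v}\|^2\le\beta^2$ for every $z$. Then*

$$
\mathbb E_v\Bigg(\sum_{b\in\mathbb K^K}\Big\|\sum_{z:\,z(v)=b}\lambda(z)\Gamma_{z,v}\Big\|^2\Bigg)^{1/2}\le5^{K/6}\,\beta\,\|\lambda\|_{6/5}.
$$

The proof is in Appendix B.

**Remark 3.** Appending a round of $\mathcal C_1$ multiplies the dimension by $M^2$ and the gap by about $M^{1/2}$, which gives the exponent $1/4$. Phase 1 alone does worse, since it spends dimension $M^{18k}$ on a gap of $M^{5k/2}$. However, it controls the stronger $6/5$-norm. By Lemma 2, this pays for a second factor $M^{5k/2}$ with no further growth of the layers. The resulting exponent is $5/18$.

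## 5 Example: conservatism of arbitrary controllers

A controller need not use (3), or any error bound at all. This section shows that the separation persists when the safe set itself is defined by the norm in question.

Let $\omega=1/(q+1)$, $\Theta=[-1,1]^q$, $\mathcal W=[-\omega,\omega]^{2q+3}$, and $\mathcal U=[0,q+1]$. The state $x=(\varphi,\psi,\tau,\xi,\zeta)$ has $\varphi,\xi\in\mathbb R^q$ and scalar $\psi,\tau,\zeta$. It starts at zero and evolves as

$$
\begin{aligned}
\varphi_{t+1}&=w^\varphi_t,&\qquad \psi_{t+1}&=\varphi_t^\top\theta^*+w_t^\psi,\\
\tau_{t+1}&=w_t^\tau,&\qquad \xi_{t+1}&=(\tau_t/\omega)\,\theta^*+w_t^\xi,\qquad \zeta_{t+1}=u_t+w_t^\zeta.
\end{aligned} \tag{8}
$$

This system has the form (1). The pair $(\varphi,\psi)$ supplies noisy linear measurements of $\theta^*$. The variable $\tau$ announces an uncertain displacement $\xi$, for which the input reserves a clearance $\zeta$. Safety is described by the concave, parameter-free barrier

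$$
B_p(x)=\zeta-\|\xi\|_p.
$$

Let $\Theta_t$ be the set of parameters consistent with $x_0,\dots,x_t$. It is described by $m_t=2q+2(q+1)t$ inequalities. A controller maps $q$ and a rational state history to an input. It is *safe* if, after every such history that it can generate with (8), it ensures $B_p(x_{t+1})\ge0$ for all $\theta^*\in\Theta_t$ and $w_t\in\mathcal W$. Define

$$
u_t^\star=1+\frac{|\tau_t|}{\omega}\max_{\theta\in\Theta_t}\|\theta\|_p\ \le\ q+1.
$$

The disturbance changes $B_p$ by at most $(q+1)\omega=1$, so every input $u_t\ge u_t^\star$ is safe. Taking $w_t=0$ shows that every safe input is at least $u_t^\star-1$. The ratio $u_t/u_t^\star$ therefore measures conservatism relative to a controller with the same data and unlimited computation.

**Theorem 2 (Conservatism).** *Consider the system (8).*

*(a) For $p=2$, some safe polynomial-time controller always satisfies $u_t\le2\big(q(1+\ln m_t)\big)^{1/4}u_t^\star$.*

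*(b) Let $p=1$ and $\kappa<5/18$, and suppose that Assumption 1 holds. For every safe polynomial-time controller, there are infinitely many $q$ for which some trajectory has $u_t>q^\kappa u_t^\star$ at a time $t\le3q+1$.*

The proof is in Appendix D.

## 6 Conclusions and future work

Under ETH, the 1-norm error bound of a set-membership estimator is polynomially harder to approximate than the Euclidean one. The filter of [16] can avoid this difficulty, because a tractable quantity lies between the two bounds. When the constraint itself involves the 1-norm, Theorem 2 shows that no polynomial-time controller can avoid it in general.

The exact exponent for the 1-norm remains open between $5/18$ and $1/2$. It is also open whether the separation follows from $\mathrm P\ne\mathrm{NP}$ alone, and whether it appears under random disturbances.

## Appendix A. Proof of Lemma 1

We first bound the effect of one step of (5).

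**Lemma 3.** *Let $\nu$ be a measure of mass $w\le1$ on $\prod_{j\le s}\mathbb F^{\ell_j}$. Suppose that every value of the $j$-th block has measure at most $\eta F^{-(\ell_1+\dots+\ell_{j-1})}$, for each $j\le s$. Then, with $r=1+1/s$,*

$$
\mathbb E_{v\in\mathbb F}\sum_{y\in\mathbb F^s}\nu\{\rho:\rho\langle v\rangle=y\}^{r}\le\frac nF\,w^r+\eta.
$$

**Proof.** Assume $w>0$, draw $(X_1,\dots,X_s)$ from $\nu/w$, and put $Y_j=X_j\langle v\rangle$. Define the conditional collision probability

$$
\operatorname{Col}(U\mid V)=\sum_{b}\Pr(V=b)\sum_a\Pr(U=a\mid V=b)^2.
$$

For fixed $v$, the chain rule and the arithmetic–geometric mean inequality give

$$
\sum_y\Pr(y)^r=\sum_y\Pr(y)\prod_{j\le s}\Pr(y_j\mid y_{<j})^{1/s}\le\frac1s\sum_{j\le s}\operatorname{Col}(Y_j\mid Y_{<j}).
$$

Since $Y_{<j}$ is a function of $X_{<j}$, convexity gives $\operatorname{Col}(Y_j\mid Y_{<j})\le\operatorname{Col}(Y_j\mid X_{<j})$. Two distinct rows have the same evaluation at fewer than $\ell_j\le n$ points. Hence

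$$
\mathbb E_v\operatorname{Col}(Y_j\mid X_{<j})\le\frac nF+\operatorname{Col}(X_j\mid X_{<j}).
$$

Finally,

$$
\operatorname{Col}(X_j\mid X_{<j})\le\sum_{x_{<j}}\max_{x_j}\Pr(X_{\le j}=x_{\le j})\le\eta/w.
$$

Multiplying by $w^r$ and using $w^{r-1}\le1$ proves the claim. ∎

**Proof of Lemma 1.** There are at most $(n+1)^\Lambda RF^R$ measures, each on at most $2^\Lambda F^{5R+5\ell_5}$ triples. The number of equations is polynomial in the number of unknowns. This proves (a). For (b), let each measure be the unit mass at the triple generated by one fixed satisfying assignment.

For (c), assume $|\pi|=1$ by homogeneity.

*Step 1: heavy rows.* By (C2) and (C3), each row $\rho_{i,j}$ has a well-defined distribution. Call a value of this row *heavy* if its probability exceeds $1/T_j$, where

$$
T_j=F^{7R+\ell_1+\dots+\ell_{j-1}}.
$$

Each row has fewer than $T_j$ heavy values. Let $\mathcal L_j$ be the set of $a\in\mathbb F^n$ for which $\rho_{i,j}(a)$ is heavy for at least $d_j$ indices $i$. Interpolation gives $|\mathcal L_j|\le(RT_j)^{d_j}$.

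*Step 2: a decision tree that excludes these lists.* The tree reads bits of an assignment in $s$ stages. In stage $j$, a member of $\mathcal L_j$ *survives* if it agrees with all bits read during that stage. While there are survivors, proceed as follows:

1. For each variable, choose the value in $\{0,1\}$ that is taken by more survivors, breaking ties arbitrarily.
2. Select a clause violated by the resulting Boolean assignment. Such a clause exists because $\Psi$ is unsatisfiable.
3. Read all groups of scale $j$ that contain a variable of this clause. If the bits read violate the clause, stop at a *rejecting* leaf.

Rereading a bit causes no branching. If the tree does not reject, some variable of the clause has the value opposite to the one chosen in item 1. At most half of the survivors take that value. Stage $j$ therefore ends within $1+d_j\log_2(RT_j)$ iterations, each of which reads at most $3d_j$ bits.

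With $\ell_0=0$, the number of bits read on any path is

$$
O\Big(\sum_{j\le s}d_j^2D\,(R+\ell_{j-1})\Big)=O(D^{371}+n/D^4).
$$

This is at most $\Lambda$ for large $D$.

*Step 3: few rows can be heavy at a leaf.* A nonrejecting leaf is a partial assignment $a_J$. Call $(i,j)$ *suspect* at this leaf if some heavy value of $\rho_{i,j}$ has $l$-th entry $a_{j,l}(e_i)$ for every group $l$ of scale $j$ contained in $J$.

For each $j$, fewer than $d_j$ pairs $(i,j)$ are suspect. Otherwise, interpolating $d_j$ of the corresponding heavy values would give a member of $\mathcal L_j$ that agrees with $a_J$ on all these groups. That member would have survived stage $j$.

Let $I(a_J)$ be the set of indices $i$ that occur in a suspect pair. Then $|I(a_J)|\le5d_1=5R/D$.

*Step 4: decomposition.* For $I\subseteq[R]$ with $|I|\le5R/D$, define

$$
\pi^I_{i,v_{<i}}(y_{<i},\rho_i)=\sum_{\substack{\text{nonrejecting leaves }a_J\\ I(a_J)=I}}\pi_{J,i,v_{<i}}(a_J,y_{<i},\rho_i).
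$$

Rejecting leaves have measure zero by (C1). Applying (C2) along the tree therefore gives

$$
\sum_I\pi^I_{i,v_{<i}}=\pi_{\emptyset,i,v_{<i}}.
$$

The tree does not depend on $i$ or $v$, so each family $\pi^I$ inherits (C4).

If $i\notin I$, then (C1) implies that $\pi^I_{i,v_{<i}}$ gives no mass to a heavy value of any $\rho_{i,j}$. This measure is dominated by $\pi_{\emptyset,i,v_{<i}}$. It thus gives mass at most $1/T_j$ to every value of $\rho_{i,j}$.

*Step 5: iteration.* Fix $I$. Let $\mu_i^I(y_{\le i}\mid v_{\le i})$ be the image of $\pi^I_{i,v_{<i}}$ under (5), and let $\mu_0^I\le1$ be the common mass of these measures. Put

$$
\Phi_i=\mathbb E_{v_{\le i}}\sum_{y_{\le i}}\mu_i^I(y_{\le i}\mid v_{\le i})^r.
$$

By (C4), the measure $\nu=\pi^I_{i,v_{<i}}(y_{<i},\cdot)$ has mass $\mu_{i-1}^I(y_{<i}\mid v_{<i})$. Splitting a mass cannot increase a sum of $r$-th powers, so $\Phi_i\le\Phi_{i-1}$ for all $i$.

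For $i\notin I$, Lemma 3 applies to $\nu$ with $\eta=F^{-7R}$, because $\nu$ does not depend on $v_i$. Summing over the at most $F^{5R}$ values of $y_{<i}$ and averaging over $v_{<i}$ gives

$$
\Phi_i\le(n/F)\,\Phi_{i-1}+F^{-2R}.
$$

Since $n=F^{o(1)}$, it follows that

$$
\Phi_R\le(n/F)^{R-5R/D}+RF^{-2R}=M^{-1+o(1)}.
$$

Finally, $\mu^\pi=\sum_I\mu_R^I$, and this sum has at most $2^R=M^{o(1)}$ terms. Minkowski's inequality proves (c). ∎

## Appendix B. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** By Euclidean duality, there are vectors $g_{v,b}$, with $\sum_b\|g_{v,b}\|^2\le1$ for each $v$, such that the left-hand side equals

$$
\sum_z\lambda(z)\,\mathbb E_v\langle g_{v,z(v)},\Gamma_{z,v}\rangle.
$$

Put $G(z)=\mathbb E_v\|g_{v,z(v)}\|^2$. By the Cauchy–Schwarz and Hölder inequalities, this expression is at most

$$
\beta\sum_z\lambda(z)G(z)^{1/2}\le\beta\,\|\lambda\|_{6/5}\Big(\sum_zG(z)^3\Big)^{1/6}.
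$$

It remains to show that $\sum_zG(z)^3\le5^K$. Expand the cube using independent $v,v',v''$. For given $b,b',b''$, the number of $z$ with $z(v)=b$, $z(v')=b'$, and $z(v'')=b''$ is at most $\prod_iM^{3-n_i}$, where $n_i=|\{v_i,v_i',v_i''\}|$. Summing over $b,b',b''$ gives

$$
\sum_zG(z)^3\le\prod_{i\le K}\mathbb E\,M^{3-n_i}\le\Big(1+\frac3M\cdot M+\frac1{M^2}\cdot M^2\Big)^K=5^K.\qquad∎
$$

**Proof of Theorem 1.** *Size.* Each layer has at most $N$ nodes. Lemma 1(a) gives $N'\le8kN\,2^{O(n/D^2)}$. Hence $q=N^{1+o(1)}$, and the construction takes time $2^{O(n/D)}=2^{o(n)}$.

The polytope (7) is defined by $N'$ sign constraints, one mass bound, and homogeneous equations. After Gaussian elimination, at most $q$ equations remain. This gives at most $N'+1+2q\le3q$ inequalities.

The zero family is feasible. In any layer, the weights of the nodes with given queries sum to the mass at the root. Consequently, all unknowns lie in $[0,1]$ and $\mathcal P\subseteq[-1,1]^q$. The last $N'$ coordinates contribute at most $1$ to the 1-norm.

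*Satisfiable case.* Give the root mass one. At every nonfinal node, use the family from Lemma 1(b), scaled to the required mass. Each $\lambda_{v^0,v}$ is then a unit point mass. The first $N$ coordinates in (7) are thus all $\pm1$.

*Unsatisfiable case.* Take any feasible point. Put $\Gamma_S=\mu^{\pi_S}/|\pi_S|$, with $\Gamma_S=0$ if $|\pi_S|=0$.

No nodes merge in Phase 1. By Lemma 1(c), each round multiplies the query-averaged sum of the $6/5$-th powers of the weights by at most $\beta_5^{6/5}$. Jensen's inequality then gives

$$
\mathbb E_{v^0}\|\lambda_{v^0}\|_{6/5}\le\beta_5^{3k}. \tag{9}
$$

Now fix $v^0$ and let $K=5k$. A triple $(z,v,y)$ determines a path through Phase 2. Let $S_i$ be the node on this path before round $i$, and define

$$
\Gamma_{z,v}(y)=\prod_{i\le K}\Gamma_{S_i}(y_i\mid v_i).
$$

Expanding the weight recursion gives

$$
\lambda_{v^0,v}(b,\cdot)=\sum_{z:\,z(v)=b}\lambda_{v^0}(z)\,\Gamma_{z,v}.
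$$

The node $S_i$ depends only on $(v^0,z,v_{<i},y_{<i})$. Applying Lemma 1(c) with $s=1$, from the last round to the first, therefore gives $\mathbb E_v\|\Gamma_{z,v}\|^2\le\beta_1^{2K}$ for every $z$. Lemma 2 and (9) yield

$$
\mathbb E_{v^0,v}\|\lambda_{v^0,v}\|\le5^{5k/6}\beta_1^{5k}\beta_5^{3k}=M^{-(5-o(1))k}=N^{-5/18+o(1)}.
$$

There are $M^{8k}$ pairs $(v^0,v)$, and $\|W\lambda\|_1\le M^{5k}\|W\lambda\|=M^{10k}\|\lambda\|$ for every $\lambda$. Hence every $\theta\in\mathcal P$ satisfies

$$
\|\theta\|_1\le N\,\mathbb E_{v^0,v}\|\lambda_{v^0,v}\|+1\le N^{13/18+o(1)}.\qquad∎
$$

## Appendix C. Proof of Proposition 1

*The chain of bounds.* For $\theta\in\mathcal P$, the pair $(\theta,\theta\theta^\top)$ is feasible in (4). Thus $\varepsilon(2)\le\sigma$.

Now fix a feasible pair $(\bar\theta,Y)$. By Farkas' lemma, an affine function that is nonnegative on $\mathcal P$ is a nonnegative combination of the slacks and the constant $1$. Hence the product of two such functions is nonnegative when $\theta$ and $\theta\theta^\top$ are replaced by $\bar\theta$ and $Y$.

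Applying this to $\chi\pm g_j^\top\theta$ gives $g_j^\top Yg_j\le\chi^2$. Since $\mathbb E_j\,g_jg_j^\top=I$, we obtain $\sigma\le\chi$. The bound $\chi\le\varepsilon(1)$ holds because $g_j\in\{\pm1\}^q$. Finally, $\varepsilon(1)\le\sqrt q\,\varepsilon(2)\le\sqrt q\,\chi$.

*The Euclidean factor.* Put $\varepsilon=\varepsilon(2)$, $X=Y-\bar\theta\bar\theta^\top$, and $s_i=h_i-c_i^\top\bar\theta$. The product constraints read

$$
s_is_j+c_j^\top Xc_i\ge0.
$$

If $s_i>0$, they say that $\bar\theta-Xc_i/s_i\in\mathcal P$. If $s_i=0$, they make $-Xc_i$ a recession direction of $\mathcal P$, so $Xc_i=0$. In both cases, $\|Xc_i\|\le2\varepsilon s_i$.

Let $Z$ be a standard Gaussian vector, and let $T$ be the maximum of $|c_i^\top XZ|/\|Xc_i\|$ over $i$, with $0/0=0$. Then $|c_i^\top XZ|\le2\varepsilon Ts_i$ for all $i$. If $\varepsilon T>0$, both points $\bar\theta\pm XZ/(2\varepsilon T)$ lie in $\mathcal P$. If $\varepsilon T=0$, boundedness forces $XZ=0$. In either case, $\|XZ\|\le2\varepsilon^2T$.

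A union bound gives

$$
\mathbb E\,T^2\le\int_0^\infty\min\{1,m\exp(-t/2)\}\,dt=2(1+\ln m).
$$

Therefore $\operatorname{tr}X^2=\mathbb E\|XZ\|^2\le8\varepsilon^4(1+\ln m)$, and

$$
\operatorname{tr}Y\le\varepsilon^2+\sqrt{q\operatorname{tr}X^2}\le4\varepsilon^2\sqrt{q(1+\ln m)}.
$$

*Computation.* If an affine function vanishes on $\mathcal P$, the product rule above and positive semidefiniteness force its linearized square to vanish. Thus (4) can be written in coordinates on the affine hull of $\mathcal P$, which is found by linear programming.

In these coordinates, the feasible set is bounded. It also contains a ball of polynomial encoding length, centered at the moments of the uniform distribution on the vertices of a rational simplex in the relative interior of $\mathcal P$. The ellipsoid method [11] therefore applies. ∎

## Appendix D. Proof of Theorem 2

(a) Compute $\tilde\sigma_t\in[\sigma_t,\sigma_t+1]$ for $\Theta_t$ with $\hat\theta=0$, and apply

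$$
u_t=\min\{q+1,\ 1+|\tau_t|\tilde\sigma_t/\omega\}.
$$

This input is at least $u_t^\star$, so it is safe. With $C=2(q(1+\ln m_t))^{1/4}\ge2$, Proposition 1 gives $u_t\le2+C(u_t^\star-1)\le Cu_t^\star$.

(b) Suppose that a safe polynomial-time controller satisfies $u_t\le q^\kappa u_t^\star$ on all trajectories, for all large $q$ and all $t\le3q+1$. Given $\Psi$, construct $\mathcal P$ by Theorem 1. Since $0\in\mathcal P$, its inequalities can be scaled so that $\|c_i\|_1\le\omega$ and $0\le h_i\le\omega$.

Run the controller up to time $m+1\le3q+1$ on the history with

$$
\varphi_i=c_i,\qquad\psi_{i+1}=h_i-\omega\qquad(i\in[m]),\qquad\tau_{m+1}=\omega.
$$

All other values of $\varphi,\psi,\tau,\xi$ are zero. Let $\zeta_{t+1}$ be a multiple of $\omega$ nearest to $u_t$. This rounding is an admissible disturbance, and it keeps the bit length of the history polynomial.

A parameter $\theta\in\Theta$ is consistent with this history exactly when

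$$
h_i-2\omega\le c_i^\top\theta\le h_i,\qquad i\in[m].
$$

The left inequalities hold throughout $\Theta$, because $c_i^\top\theta\ge-\omega$. Hence $\Theta_{m+1}=\mathcal P$. In particular, the history is generated by $\theta^*=0$.

If $\Psi$ is satisfiable, safety requires $u_{m+1}\ge N$. Otherwise,

$$
u_{m+1}\le q^\kappa\big(1+N^{13/18+o(1)}\big)<N
$$

for large $n$. Comparing $u_{m+1}$ with $N$ decides satisfiability in time $2^{o(n)}$, which contradicts Assumption 1. ∎
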